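# The Optimal Accuracy of Clustering Many Gaussian Subspaces from Few Entries per Column

Claude

*Autonomous unpublished manuscript*

## Abstract

In subspace clustering with missing data, $N$ columns drawn from $K$ subspaces of dimension $r$ in $\mathbb R^d$ are each observed on $\ell$ entries. A parameter count limits when the subspaces can be identified, but it does not limit how many columns can be clustered correctly. We prove such a limit for Gaussian data with uniformly random labels. On every sampling pattern, expected accuracy is at most the expected fraction of columns involved in an exact algebraic relation, plus $K/N+\mathcal O(\ell\log(2r)/\log K)$. For uniform sampling with $\ell>r$ fixed and $cd$ columns per subspace, we then find the optimal accuracy as $d,K\to\infty$. It is zero below an explicit threshold $c^\star$ and follows an explicit curve above it. For planes observed on three entries per column, it jumps from 0 to about 93% at $c^\star\approx1.976$.

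## 1. Introduction

Suppose each column of a $d\times N$ matrix $\mathbf X$ belongs to one of $K$ unknown $r$-dimensional subspaces, and we see only $\ell$ of its entries. Subspace clustering with missing data (SCMD) has two goals: to find the subspaces, and to decide which columns share one.

Pimentel-Alarcón & Nowak (2016) studied the first goal. They showed that $\mathcal O(rd)$ columns per subspace suffice, while counting parameters shows that $r(d-r)/(\ell-r)$ are needed. Their experiments, however, report the proportion of correctly classified columns, and the parameter count does not bound this proportion. Even when a continuum of subspaces fits the data, one clustering may be far more likely than the others. So it is conceivable that far fewer columns would suffice if we accepted some errors, or used statistical evidence in addition to exact fits. We determine how much can be gained in this way when there are many subspaces.

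Other analyses of SCMD give sufficient conditions for particular methods (Eriksson et al., 2012; Heckel & Bölcskei, 2015; Tsakiris & Vidal, 2018). Lower bounds on label recovery are known for sampled similarities (Ahn et al., 2017) and for Gaussian mixtures with missing data (Even, 2026). We know of no earlier determination of the optimal accuracy of SCMD. Our threshold is the orientability threshold of random hypergraphs, familiar from cuckoo hashing (Gao & Wormald, 2010; Lelarge, 2012). The closest result is that of Peled (2026), who showed that orientability governs the generic rigidity of sparse random graphs. That problem has no hidden labels.

### Organization and Main Contributions

Section 2 states the optimal accuracy. Section 3 gives its main ingredient, a bound that applies to all estimators and all sampling patterns. The bound leaves room for little besides exact algebraic relations. Section 4 counts the columns involved in such relations under uniform sampling, and shows that almost all of them are linked to each other within their cluster. Section 5 gives the matching algorithm and compares the threshold with the parameter count. Section 6 contains the proofs.

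## 2. Model and Main Result

Write the $j$th column as $\mathbf x_j=\mathbf U_{\sigma_j}\theta_j$. Here $\sigma_j\in[K]$ is its label, $\mathbf U_k\in\mathbb R^{d\times r}$ spans the $k$th subspace, and $\theta_j\in\mathbb R^r$. The pattern $\Omega\subseteq[d]\times[N]$ is the set of observed entries, and $\omega_j$ is the set of observed rows of column $j$. We use three assumptions.

- **A1** The labels are independent, uniform on $[K]$, and independent of $\Omega$.
- **A2** Given $\sigma$ and $\Omega$, the entries of all the $\mathbf U_k$ and $\theta_j$ have a joint density.
- **A3** Given $\sigma$ and $\Omega$, these entries are independent standard Gaussians.

The genericity assumptions of Pimentel-Alarcón & Nowak (2016) imply **A2**, after choosing a random basis of each subspace. Under **A3** the subspaces are independent and uniformly distributed, and given the bases each column has a density on its subspace. An impossibility result under **A3** therefore limits any guarantee based on those assumptions.

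An estimator maps $(\Omega,\mathbf X_\Omega)$ to labels $\hat\sigma\in[K]^N$. Its accuracy is
$$\operatorname{acc}(\hat\sigma)=\max_{\pi}\frac1N\,\#\{j:\pi(\hat\sigma_j)=\sigma_j\},$$
where $\pi$ ranges over permutations of $[K]$. Logarithms are natural.

For $\ell>r\ge1$, put
$$q(\alpha)=\mathbb P\big(\mathrm{Bin}(\ell-1,\alpha)\ge r\big),\qquad \rho(\alpha)=\mathbb E\big(\mathrm{Bin}(\ell,\alpha)-r\big)_+ .$$
For $c>0$, let $\alpha_c$ be the largest solution in $[0,1]$ of
$$\alpha=F(\alpha):=\mathbb P\big(\mathrm{Po}(c\ell q(\alpha))\ge r\big).\tag{1}$$
Let $c^\star$ be the infimum of the $c$ for which
$$c\,\rho(\alpha_c)>r\,\mathbb P\big(\mathrm{Po}(c\ell q(\alpha_c))>r\big).\tag{2}$$
Finally, define
$$\beta(c)=\begin{cases}0,&c<c^\star,\\ \mathbb P\big(\mathrm{Bin}(\ell,\alpha_c)>r\big),&c>c^\star.\end{cases}$$
The main theorem identifies $\beta(c)$ as the best accuracy available from $cd$ columns per subspace when $K$ is large.

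**Theorem 1.** *Fix $\ell>r\ge1$ and a positive $c\ne c^\star$. Let $K=K(d)\ge2$ be arbitrary and $N=\lfloor cKd\rfloor$. Assume **A1**, and let the $\omega_j$ be independent uniform $\ell$-subsets of $[d]$. As $d\to\infty$:*

*(a) Under **A3**, every estimator satisfies*
$$\mathbb E\operatorname{acc}\le\beta(c)+\frac{\ell(\log r+7)}{2\log K}+o(1).$$

*(b) Under **A2**, Algorithm 1 below satisfies $\mathbb E\operatorname{acc}\ge\beta(c)-o(1)$.*

*Hence, under **A3**, the optimal expected accuracy tends to $\beta(c)$ whenever $K\to\infty$, however slowly.*

For fixed $K$ the two bounds do not meet, and (a) is informative only when $K$ is large.

## 3. A Bound for Every Sampling Pattern

With complete data, we recognize $r+1$ columns from one subspace by a vanishing determinant. With missing data, the same role is played by circuits of the completion matroid (Singer & Cucuringu, 2010; Király et al., 2015).

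**Definition 1 (Circuits).** Associate with entry $(i,j)$ the polynomial $\langle u_i,\theta_j\rangle$, where $u_i$ and $\theta_j$ are vectors of $r$ indeterminates. A set of entries is *independent* if its polynomials are algebraically independent over $\mathbb Q$. A *circuit* is a minimal dependent set. For each circuit $C$, fix a nonzero rational polynomial $P_C$ expressing a dependence.

**Example 1.** Let $r=1$, and observe three columns on rows $\{1,2\}$, $\{2,3\}$ and $\{3,1\}$. The six entries form a circuit, with $P_C=x_{11}x_{22}x_{33}-x_{21}x_{32}x_{13}$.

Call a circuit in $\Omega$ *pure* if all its columns have the same label. Call a column *verifiable* if it meets a pure circuit, and let $T$ be the set of verifiable columns.

The remaining columns still carry statistical information about their labels. We show that it totals at most $\mathcal O(\log 2r)$ nats per observed entry, whereas specifying a label takes $\log K$ nats.

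**Theorem 2.** *Let $\Omega$ be any $d\times N$ pattern with at most $\ell$ entries per column, where $\ell,r\ge1$ and $K\ge2$. Under **A1** and **A3**, every estimator satisfies*
$$\mathbb E\operatorname{acc}\le\frac{\mathbb E|T|}{N}+\frac KN+\frac{\ell(\log r+7)}{2\log K}.\tag{3}$$

Theorem 1 shows that the first term can be attained. The next example shows that the last term cannot be replaced by $o(\ell)/\log K$.

**Example 2.** Observe all columns on the same $\ell=r$ rows, so there are no circuits. The observations follow a mixture of Gaussians $\mathcal N(0,\Sigma_k)$. Such mixtures are identifiable (Yakowitz & Spragins, 1968), so the set $\{\Sigma_k\}$ can be estimated consistently as $N\to\infty$.

Assign $x$ to the label minimizing $x^{\mathsf T}\Sigma_k^{-1}x$. This score is $\chi^2_r$ for the true label, and $\|x\|^2/\chi_1^2$ for any other. As $r\to\infty$, with probability tending to one the true score is at most $2r$ and $\|x\|^2\ge r^2/2$. A given false label then wins only if its $\chi_1^2$ variable is at least $r/4$, which has probability at most $2e^{-r/8}$. So the accuracy tends to one for $K=\lfloor e^{r/10}\rfloor$ and $N$ large enough.

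## 4. Where Does the Threshold Come From?

Say that two columns are *linked* if they meet a common pure circuit. The connected components of this relation partition $T$ into *classes*. To use Theorem 2 we need the size of $T$. To match it, we must also rule out a cluster breaking into several classes.

**Example 3.** For $r=1$ and $\ell=2$, columns are edges of a graph on the rows, and circuits correspond to cycles. Take two pure triangles sharing one row. All six columns are verifiable. Yet a single line fits all six whether or not the triangles have the same label, because we can rescale one triangle's line to agree with the other on the shared row.

Under uniform sampling, almost all verifiable columns of a cluster fall in one class. Let $G_{d,n}$ consist of $n$ columns with the same label, observed on independent uniform $\ell$-subsets of $[d]$. Let $L$ be the size of its largest class, or zero if there is none.

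**Theorem 3.** *Fix $\ell>r\ge1$. If $d\to\infty$ and $n/d\to c$, where $c>0$ and $c\neq c^\star$, then $\mathbb E|T|/n$ and $\mathbb EL/n$ in $G_{d,n}$ both tend to $\beta(c)$.*

For intuition, repeatedly delete rows and columns with at most $r$ entries. The two sides of (2), multiplied by $d$, count the constraints and the unknowns in what remains. A positive fraction of columns become verifiable when the constraints outnumber the unknowns. This is also the threshold for assigning every column to $\ell-r$ of its rows with no row used more than $r$ times (Lelarge, 2012), although our proofs do not use that fact.

## 5. Practical Implications

The algorithm attaining the bound uses only exact tests.

> **Algorithm 1** Clustering by circuits.
>
> **Input:** $\mathbf X_\Omega$, $r$ and $K$.
> 1. For every circuit $C\subseteq\Omega$ with $P_C(\mathbf X_C)=0$, join the columns meeting $C$.
> 2. Form the connected components of the joined columns.
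> 3. Give distinct labels to the $K$ largest components, or to all of them if there are fewer. Label the other columns arbitrarily.

Like the identification procedure of Pimentel-Alarcón & Nowak (2016), this is an exhaustive search, and we make no claim of efficiency. Almost surely, every link it makes is correct. So, in the limit of Theorem 1, guessing achieves no higher accuracy than certified links do.

The next result compares $c^\star$ with the parameter count, which corresponds to $c=r/(\ell-r)$.

**Proposition 1.** *For all $\ell>r\ge1$,*
$$(r!)^{1/r}\,\ell^{-1-1/r}\le c^\star<\frac r{\ell-r}.$$
*For fixed $r$ and $\ell\to\infty$, we have $c^\star=\Theta(\ell^{-1-1/r})$. For $\ell=r+1$, put $p_r=\mathbb P(\mathrm{Po}(r^2-1)>r)$. Then $c^\star\ge rp_r$, and $\beta(c)\ge p_r^{\,r+1}$ for all $c>c^\star$.*

Thus partial clustering always begins before the parameter count is met, and the gain is unbounded as $\ell$ grows. At $\ell=r+1$ there is almost no gain for large $r$, since $p_r^{\,r+1}\to1$. In the limit of Theorem 1, about $rd$ columns per subspace are then needed to cluster even one percent of the data.

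**Example 4.** Solving (1) and (2) numerically gives the following values.

| $r$ | $\ell$ | Parameter count | $c^\star$ | Accuracy just above $c^\star$ |
|---|---|---|---|---|
| 2 | 3 | 2 | 1.976 | 0.93 |
| 2 | 4 | 1 | 0.927 | 0.91 |

## 6. Proofs

We use two standard facts. The *Jacobian criterion* says that polynomials over $\mathbb Q$ are algebraically independent exactly when their Jacobian has full row rank over the field of rational functions. *Bézout's inequality* says that the complex zero set of $m$ polynomials of degree at most two has at most $2^m$ irreducible components (Heintz, 1983).

The first lemma follows the principle that generic data satisfy no accidental relations. That principle underlies Theorem 3 of Pimentel-Alarcón & Nowak (2016) and the unlabeled rigidity theorem of Gortler et al. (2019).

**Lemma 1.** *Fix the labels, and view the entries of $\mathbf X$ as polynomials in the $\mathbf U_k$ and $\theta_j$. A subset of $\Omega$ gives algebraically independent polynomials if and only if it contains no pure circuit. Under **A2**, almost surely, $P_C(\mathbf X_C)=0$ exactly for the pure circuits $C\subseteq\Omega$.*

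*Proof.* Different labels use disjoint variables, so the Jacobian is block diagonal. This proves the first claim. A pure circuit satisfies its relation by definition. A circuit that is not pure contains no pure circuit, by minimality. Hence $P_C(\mathbf X_C)$ is a nonzero polynomial in the parameters, and it vanishes with probability zero. □

### Proof of Theorem 2

Algebraically independent entries have a joint density. The difficulty is that this density might be sharply concentrated. We bound its concentration using the fact that Jacobian minors have integer coefficients. The next lemma is a Gaussian version of the classical lower bound on the Mahler measure (Mahler, 1962).

**Lemma 2.** *If $J$ is a nonzero integer polynomial of total degree at most $m$ and $\xi$ is a standard Gaussian vector, then $\mathbb E\log|J(\xi)|\ge-m\log2$.*

*Proof.* Let $\zeta$ be a standard Gaussian and $z\in\mathbb C$. We have $|\zeta-z|\ge|\zeta-\operatorname{Re}z|$, and the latter stochastically dominates $|\zeta|$. Therefore
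$$\mathbb E\log|\zeta-z|\ge\mathbb E\log|\zeta|=-0.635\ldots>-\log2.$$
Let $J$ have degree $m'$ in its last variable, with leading coefficient $J'$. Condition on the other variables and factor over $\mathbb C$. This gives $\mathbb E\log|J|\ge\mathbb E\log|J'|-m'\log2$. The polynomial $J'$ is nonzero, has integer coefficients, and has degree at most $m-m'$. Induction on the number of variables ends at a nonzero integer. □

Write $h$ for differential entropy and $H$ for Shannon entropy.

**Lemma 3.** *Let $f=(f_1,\dots,f_m)$ be algebraically independent integer polynomials of degree at most two in a standard Gaussian vector $\xi$.*

*(a) $h(f(\xi))\ge\frac m2\log(2\pi e)-2m\log2$.*

*(b) If $f'$ is a finite list of polynomials, each algebraic over $\mathbb Q(f)$, then almost surely $f(\xi)$ confines $f'(\xi)$ to at most $2^m$ values.*

*Proof.* (a) Split $\xi=(\xi',\xi'')$ so that $\xi'$ has $m$ coordinates and $J=\det(\partial f/\partial\xi')$ is nonzero. This is an integer polynomial of degree at most $m$. For fixed $\xi''$, preimages at which $J\neq0$ are isolated, so each value of $f$ has at most $2^m$ of them. Let $\iota$ be the position of $\xi'$ among these preimages in lexicographic order.

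Given $(\xi'',\iota)$, the map $f$ is injective. Changing variables gives
$$h(f)\ge h(f\mid\xi'',\iota)=h(\xi'\mid\xi'',\iota)+\mathbb E\log|J|\ge h(\xi')-H(\iota)+\mathbb E\log|J|.$$
Now use $H(\iota)\le m\log2$ and Lemma 2.

(b) Each member of $f'$ satisfies a polynomial equation with coefficients in $\mathbb Q[f]$. The leading coefficients are almost surely nonzero at $y=f(\xi)$. Then $f'$ takes finitely many values on the complex fiber $f^{-1}(y)$, so it is constant on each irreducible component. There are at most $2^m$ components. □

We now prove the theorem. We may assume that the estimator is deterministic. Let $Y=(T,(\sigma_j)_{j\in T})$. This is a function of $\sigma$ with $H(Y)\le N\log2+\mathbb E|T|\log K$. Hence
$$H(\sigma\mid Y)\ge(N-\mathbb E|T|)\log K-N\log2.\tag{4}$$

As a function of $Y$, choose a maximal set $B_0$ of observed entries in the columns of $T$ that contains no pure circuit. Let $B$ consist of $B_0$ and all observed entries of the columns outside $T$. Every pure circuit lies in the columns of $T$. So, by Lemma 1, the entries in $B$ are algebraically independent under *every* labeling consistent with $Y$.

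Each entry has mean zero and variance $r$. Given a value of $Y$, the differential entropy of $\mathbf X_B$ is therefore at most $\frac{|B|}2\log(2\pi er)$. Lemma 3(a) bounds its entropy given $\sigma$ from below. Since $|B|\le\ell N$, subtraction gives
$$I(\sigma;\mathbf X_B\mid Y)\le\ell N\big(\tfrac12\log r+2\log2\big).$$
Apply Lemma 3(b) to the columns of $T$, whose labels are part of $Y$. It shows that $(Y,\mathbf X_B)$ leaves at most $2^{|B_0|}$ possibilities for $\mathbf X_\Omega$. Thus
$$I(\sigma;\mathbf X_\Omega\mid Y)\le\ell N\big(\tfrac12\log r+3\log2\big).\tag{5}$$

Given $\hat\sigma$, we can describe $\sigma$ by an optimal permutation, the set of errors, and the true labels on that set. So
$$H(\sigma\mid\mathbf X_\Omega,Y)\le K\log K+N\log2+N(1-\mathbb E\operatorname{acc})\log K.\tag{6}$$
The left sides of (5) and (6) add up to the left side of (4). Rearranging and using $5\log2<7/2$ proves (3). □

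### Proof of Theorem 1

Given the labels, the pattern of cluster $k$ is distributed as $G_{d,N_k}$. Here $N_k\sim\mathrm{Bin}(N,1/K)$, so $\mathbb E|N_k-cd|=\mathcal O(\sqrt d)$ uniformly in $K$. Let $L_k$ be the size of the largest class in cluster $k$. Theorem 3 gives
$$\mathbb E|T|/N\to\beta(c),\qquad \mathbb E\sum_kL_k/N\to\beta(c).$$
Part (a) follows by applying Theorem 2 conditionally on $\Omega$, since $K/N\to0$.

For (b), Lemma 1 shows that the components in Algorithm 1 are the classes. Designate one largest class in each cluster that has a class. The components selected by the algorithm cover at least $\sum_kL_k$ columns. At most $|T|-\sum_kL_k$ of these columns lie outside designated classes. The selected designated classes have distinct true labels and distinct assigned labels, so one permutation makes all of them correct. Hence $N\operatorname{acc}\ge2\sum_kL_k-|T|$, which proves (b). □

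### Proof of Theorem 3

There is now a single label, so every circuit is pure. Fix real vectors $u_i,\theta_j$ with algebraically independent coordinates, and let $\mathbf U$ have rows $u_i$. A set $E$ of entries is independent exactly when the linear forms
$$\langle\dot u_i,\theta_j\rangle+\langle u_i,\dot\theta_j\rangle,\qquad(i,j)\in E,$$
in the variables $\dot u_i,\dot\theta_j$ are linearly independent. Let $s(E)$ be the dimension of their space of linear relations. This space is spanned by relations supported on circuits, and $s$ is nondecreasing and supermodular.

Any $r$ of the $u_i$ are linearly independent, as are any $r$ of the $\theta_j$. This gives two facts.

**(i)** A row or column meeting a circuit contains at least $r+1$ of its entries.

**(ii)** If at most $b$ entries of an added column lie in circuits, that column raises $s$ by at most $(b-r)_+$.

For a pattern $G$ whose columns each have more than $r$ entries, define
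$$W(G)=\{\dot{\mathbf U}\in\mathbb R^{d\times r}:\ \dot{\mathbf U}_{\omega_j}\theta_j\in\operatorname{span}\mathbf U_{\omega_j}\text{ for every }j\}.$$
On the common kernel of the forms, $\dot{\mathbf U}$ determines each $\dot\theta_j$. Therefore
$$s(G)=\sum_j(|\omega_j|-r)-rd+\dim W(G).\tag{7}$$

Call a set $R$ of rows *rigid* in $G$ if every $\dot{\mathbf U}\in W(G)$ satisfies $\dot{\mathbf U}_R=\mathbf U_R\mathbf M$ for some $r\times r$ matrix $\mathbf M$. Sets of at most $r$ rows are rigid, and so are subsets of rigid sets. Two rigid sets sharing $r$ rows have a rigid union.

**(iii)** A new column on $\omega$, with $|\omega|>r$, raises $s$ by $|\omega|-r$ if and only if $\omega$ is rigid.

Indeed, by (7), this increase occurs exactly when the new column imposes no condition on $W(G)$. The vectors $\theta$ that impose none form a linear subspace defined over the field of the old coordinates. The new, generic $\theta$ belongs to it only if it is all of $\mathbb R^r$, which means that $\omega$ is rigid.

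#### COUNTING RELATIONS

Write $g(\lambda)=\mathbb E(\mathrm{Po}(\lambda)-r)_+$ and $\lambda=c\ell q(\alpha)$, and set
$$\Psi_c(\alpha)=g(\lambda)-\alpha\lambda+c\rho(\alpha),\qquad\psi(c)=\max_{0\le\alpha\le1}\Psi_c(\alpha).$$
Since $\rho'=\ell q$ and $g'(\lambda)=\mathbb P(\mathrm{Po}(\lambda)\ge r)$, we have
$$\Psi_c'(\alpha)=c\ell q'(\alpha)\big(F(\alpha)-\alpha\big).\tag{8}$$
Also $g(\lambda)=\lambda\mathbb P(\mathrm{Po}(\lambda)\ge r)-r\mathbb P(\mathrm{Po}(\lambda)>r)$. So at any solution of (1),
$$\Psi_c(\alpha)=c\rho(\alpha)-r\,\mathbb P(\mathrm{Po}(\lambda)>r).\tag{9}$$

**Lemma 4.** *We have $\psi(c)=\max\{0,\Psi_c(\alpha_c)\}$. If $\psi(c)>0$, then $\alpha_c$ is the only maximizer.*

*Proof.* The functions $q$ and $g'$ are the distribution functions of $\mathrm{Beta}(r,\ell-r)$ and $\mathrm{Gamma}(r)$ variables. The logarithms of these variables have densities proportional to $e^{rx}(1-e^x)^{\ell-r-1}$ on $x<0$ and to $e^{rx-e^x}$. Both densities are log-concave, so their distribution functions are too.

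Thus $\log q(e^x)$ and $\log g'(e^x)$ are increasing and concave. By composition, $\log F(e^x)-x$ is concave, and it is negative at $x=0$. The set where $F(\alpha)>\alpha$ is therefore either empty or an interval with right endpoint $\alpha_c$. Also $F(\alpha)<\alpha$ for $\alpha>\alpha_c$. The lemma follows from (8) and $\Psi_c(0)=0$. □

The next lemma is the counterpart for our patterns of the rank formula of Peled (2026). For the upper bound we adapt the method of Coja-Oghlan et al. (2020), which combines pinning (Montanari, 2008) with the scheme of Aizenman et al. (2003).

**Lemma 5.** *If $n/d\to c>0$, then $\mathbb Es(G_{d,n})/d\to\psi(c)$.*

*Proof of the lower bound.* On observed entries define $a^0_{ij}=1$ and
$$b^t_{ij}=\mathbf 1\Big\{\sum_{i'\ne i}a^t_{i'j}\ge r\Big\},\qquad a^{t+1}_{ij}=\mathbf 1\Big\{\sum_{j'\ne j}b^t_{ij'}\ge r\Big\}.$$
These indicators are nonincreasing in $t$. By (i), they all equal one on every entry of a circuit.

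View the pattern as a bipartite graph. Its neighborhoods of bounded radius converge in distribution to the tree in which columns have degree $\ell$ and each row has $\mathrm{Po}(c\ell)$ children. On this tree, indicators computed from disjoint branches are independent. The probabilities of $a^t=1$ and $b^t=1$ are $\alpha^{(t)}$ and $q(\alpha^{(t)})$, where $\alpha^{(0)}=1$ and $\alpha^{(t+1)}=F(\alpha^{(t)})$. This sequence decreases to $\alpha_c$.

For $t\ge1$, let $E_t$ be the set of entries with $a^t=b^t=1$. A column meeting $E_t$ has more than $r$ entries with $a^t=1$. A row meeting $E_t$ has more than $r$ entries with $b^{t-1}=1$. Each row or column contributes $r$ variables to the forms, so $s(E_t)$ is at least $|E_t|$ minus $r$ times the number of rows and columns met. Letting $d\to\infty$ and then $t\to\infty$, we obtain
$$\liminf\frac{\mathbb Es}{d}\ge c\ell\alpha_cq(\alpha_c)-rc\,\mathbb P(\mathrm{Bin}(\ell,\alpha_c)>r)-r\,\mathbb P\big(\mathrm{Po}(c\ell q(\alpha_c))>r\big).$$
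The first two terms sum to $c\rho(\alpha_c)$. Now use (9), Lemma 4 and $s\ge0$.

*Proof of the upper bound.* Let $\Gamma_m$ have $m$ rows and $\mathrm{Po}(cm)$ independent uniform columns. One column changes $s$ by at most $\ell$, so it suffices to treat $\Gamma_d$.

Draw $\tau$ uniformly from $[0,d^{-1/2}]$, and give each row an independent $\mathrm{Po}(\tau)$ number of *pins*. For a subspace $W\subseteq\mathbb R^{m\times r}$, let $W^\circ$ consist of its elements that vanish on pinned rows. Set $w_m=\mathbb E\dim W(\Gamma_m)^\circ$. Then $\mathbb E\dim W(\Gamma_d)\le w_d+r\sqrt d$.

We claim that, for any fixed $W$ and independent uniform rows $i_1,\dots,i_k$,
$$\mathbb P\Big(W^\circ\to\prod_{a=1}^kW^\circ|_{i_a}\text{ is not onto}\Big)\le\frac{k^2r\sqrt d}{m}.\tag{10}$$
To see this, let $\delta_p\in[0,r]$ be the expected dimension of the restriction to a uniform row after $p$ uniform pins. It is nonincreasing in $p$, and it equals the expected loss of dimension from one more pin. Given $p$ pins, the expected codimension of the image in (10) is therefore
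$$k\delta_p-(\delta_p+\dots+\delta_{p+k-1})\le k(\delta_p-\delta_{p+k}).$$
These bounds sum over $p$ to at most $k^2r$. Integrating the Poisson probabilities over $\tau$ shows that each value of $p$ has probability at most $\sqrt d/m$. This proves (10).

Now let $d^{3/4}\le m<d$. Let $\Gamma$ have $m$ rows and $\mathrm{Po}(c(m+1-\ell))$ uniform columns. We can build both of the following from $\Gamma$:

- $\Gamma_m$, by adding $\mathrm{Po}(c(\ell-1))$ uniform columns;
- $\Gamma_{m+1}$, by adding a new row and $\mathrm{Po}(c\ell)$ columns, each on that row and $\ell-1$ uniform old rows.

Call an old row *frozen* if all of $W(\Gamma)^\circ$ vanishes on it, and let $\alpha$ be the fraction of frozen rows. We may compute as if the old rows used by the added columns were independent, uniform and distinct, the map (10) were onto for them, and the new row were unpinned. The resulting error in expected dimension is $\mathcal O(d^{-1/4})$, because the number of added columns has bounded moments.

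Each added $\theta_j$ is generic, so $\langle\dot u_i,\theta_j\rangle$ is a nonzero functional on $W(\Gamma)^\circ|_i$ whenever $i$ is not frozen. By surjectivity, these values can be prescribed freely over all the added entries in unfrozen old rows.

Consider a column added to form $\Gamma_m$, with $\nu$ frozen rows. Its $\ell-\nu$ free values must lie in a space of dimension $(r-\nu)_+$. So it imposes $\ell-r-(\nu-r)_+$ conditions, and
$$w_m=\mathbb E\big[\dim W(\Gamma)^\circ-c(\ell-1)(\ell-r-\rho(\alpha))\big]+\mathcal O(d^{-1/4}).\tag{11}$$

Next consider a column added to form $\Gamma_{m+1}$, with $\nu$ frozen old rows. If $\nu<r$, it imposes $\ell-r$ consistent affine conditions on its free values, whatever the value of $\dot u_{m+1}$. If $\nu\ge r$, it forces its $\ell-1-\nu$ free values to vanish, and it also forces $\langle\dot u_{m+1},\theta_j\rangle=0$. In both cases it imposes $\ell-r-(\nu+1-r)_+$ conditions on the old rows.

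Given $\alpha$, the number $Q$ of columns of the second kind is $\mathrm{Po}(\lambda)$, and they leave $(r-Q)_+$ dimensions for $\dot u_{m+1}$. Moreover,
$$\mathbb E(r-Q)_+=r-\lambda+g(\lambda),\qquad\mathbb E(\nu+1-r)_+=\rho(\alpha)+(1-\alpha)q(\alpha).$$
Hence
$$w_{m+1}=\mathbb E\big[\dim W(\Gamma)^\circ+r+g(\lambda)-\alpha\lambda-c\ell(\ell-r-\rho(\alpha))\big]+\mathcal O(d^{-1/4}).$$
Subtracting (11) gives
$$w_{m+1}-w_m=r-c(\ell-r)+\mathbb E\Psi_c(\alpha)+\mathcal O(d^{-1/4}).$$
Bound $\Psi_c$ by $\psi(c)$ and sum from $m=\lceil d^{3/4}\rceil$, where $w_m\le rm$. By (7), $\mathbb Es(\Gamma_d)\le d\psi(c)+o(d)$. □

#### COUNTING VERIFIABLE COLUMNS

By Lemma 5, $\psi$ is nondecreasing. By Lemma 4 and (9), it is positive exactly when (2) holds. So $\psi=0$ below $c^\star$ and $\psi>0$ above it. For $c>c^\star$, uniqueness of the maximizer makes $\alpha_c$ continuous, and the envelope theorem gives $\psi'(c)=\rho(\alpha_c)$. Since $F$ increases with $c$, the function $\beta$ is continuous and nondecreasing on $(c^\star,\infty)$.

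Add a column on a uniform set $\omega$ to $G=G_{d,n}$, and let $\Delta$ be the increase in $s$. The new column is verifiable exactly when $\Delta\ge1$. By supermodularity, $\mathbb Es(G_{d,n})$ is convex in $n$. Lemma 5 therefore gives $\mathbb E\Delta\to\psi'(c)$ for $c\ne c^\star$.

If $c<c^\star$, then $\mathbb P(\Delta\ge1)\to0$. Columns are exchangeable and $L\le|T|$, so the theorem follows in this case.

Suppose $c>c^\star$. Using the indicators of $G$, let
$$Z^t=\Big\{i:\sum_jb^t_{ij}\ge r\Big\}.$$
This set contains every row that meets a circuit of $G$. For fixed $t$, the variable $|\omega\cap Z^t|$ converges in distribution to $\mathrm{Bin}(\ell,\alpha^{(t+1)})$.

With probability $1-o(1)$, the new column lies on no cycle of length at most $2t+4$. Its indicators $a^{t+1}$ then equal one exactly on $\omega\cap Z^t$, so (ii) gives $\Delta\le(|\omega\cap Z^t|-r)_+$. Both sides are bounded integers. Comparing their expectations yields
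$$\limsup_{d\to\infty}\mathbb P\big(\Delta\ne(|\omega\cap Z^t|-r)_+\big)\le\rho(\alpha^{(t+1)})-\rho(\alpha_c)=:\epsilon_t.\tag{12}$$
As $\epsilon_t\to0$, we get $\mathbb P(\Delta\ge1)\to\beta(c)$. By exchangeability, $\mathbb E|T|/n\to\beta(c)$.

#### ONE CLASS CONTAINS ALMOST ALL OF THEM

Say that a new column causes a *merger* if it connects two existing classes.

**Lemma 6.** *Let $n/d\to c>c^\star$. If the probability that the next column causes a merger in $G_{d,n}$ tends to zero, then $\mathbb E(|T|-L)=o(d)$.*

*Proof.* Suppose not. Along a subsequence, $|T|-L\ge2\delta d$ with probability at least $\delta$, for some $\delta>0$. By Markov's inequality there is a constant $D$ such that, with probability at least $\delta/2$, we also have $\sum_i\deg(i)^2\le Dd$ over the rows. Fix such a pattern $G$, and put $\gamma=\delta^2/D$. By Cauchy–Schwarz, a set of rows meeting $\delta d$ columns has size at least $\gamma d$.

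Collect classes until their union $T_1$ first has at least $\delta d$ columns. Then $|T_1|\le\delta d+L$, so $T_2=T\setminus T_1$ also has at least $\delta d$ columns. Let $G_1$ be $G$ without the columns of $T_2$, and let $G_2$ be $G$ without those of $T_1$.

*Every rigid set $R$ of $G_1$ or $G_2$ misses at least $\gamma d$ rows of $Z^t$.* Consider $G_1$. If a column of $T_2$ had $r+1$ rows in $R$, then (iii) and (i) would give a circuit linking it to a column outside $T_2$. This is impossible, because $T_2$ is a union of classes. But each column of $T_2$ has $r+1$ rows in $Z^t$, so each meets $Z^t\setminus R$. Hence $|Z^t\setminus R|\ge\gamma d$. The same argument applies to $G_2$. In particular, $|Z^t|\ge\gamma d$.

*Many subsets of $Z^t$ are rigid in neither pattern.* Fix $A\subset Z^t$ with $r-1$ rows. For $a=1,2$, declare $i,i'\in Z^t\setminus A$ equivalent when $A\cup\{i,i'\}$ is rigid in $G_a$. By the union property, this is an equivalence relation, and each block together with $A$ is rigid. So each block misses at least $\gamma d$ rows of $Z^t\setminus A$. As above, we can group the blocks into two parts of size at least $\gamma d/2$.

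The two bipartitions define a $2\times2$ table whose row and column sums are at least $\gamma d/2$. The smaller diagonal cell and the smaller off-diagonal cell share a row or column. One of them thus has size at least $\gamma d/4$, and so does the cell opposite it. This gives at least $(\gamma d/4)^2$ pairs that are inequivalent under both relations. Drawing the rows of $\omega$ one at a time, we conclude that for large $d$,
$$\mathbb P(\omega\subseteq Z^t\text{ and }\omega\text{ is rigid in neither }G_1\text{ nor }G_2)\ge(\gamma/4)^\ell.$$

*Such an $\omega$ causes a merger if $\Delta=\ell-r$.* Suppose no circuit through the new column meets $T_2$. Then, both before and after the addition, the relation space is the direct sum of the relations on $T_2$ and those on the other columns. So the new column also raises $s(G_1)$ by $\ell-r$, contradicting (iii). It is therefore linked to $T_2$, and likewise to $T_1$.

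By (12), the merger probability is at least $\frac\delta2(\gamma/4)^\ell-\epsilon_t-o(1)$. The constants $\delta$ and $\gamma$ do not depend on $t$. Taking $t$ large gives a contradiction. □

It remains to show that mergers are rare. Add $n=\mathcal O(d)$ columns one at a time. The number of classes increases only when a class is created entirely from newly verifiable columns, and it decreases at each merger. So there are at most as many mergers as creations.

Different creations supply circuits on disjoint sets of columns. At most $n/k$ of these circuits have more than $k$ columns. By (i), each of the others contains a cycle of length at most $2k$, and the expected number of such cycles is bounded for fixed $k$. Since $k$ is arbitrary, the expected number of mergers is $o(d)$.

Fix $c^\star<c'<c''<c$. We can choose $n'=n'(d)\in[c'd,c''d]$ at which the merger probability tends to zero. Along any subsequence on which $n'/d$ converges, Lemma 6 and the count of verifiable columns give $\mathbb EL(G_{d,n'})\ge(c'\beta(c')-o(1))d$. The largest class cannot shrink as columns are added, so the same bound holds for $G_{d,n}$. Let $c'\uparrow c$ and use $L\le|T|$. This gives $\mathbb EL/n\to\beta(c)$. □

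### Proof of Proposition 1

If $c>c^\star$, then $\alpha_c>0$. We have $\mathbb P(\mathrm{Po}(\lambda)\ge r)\le\lambda^r/r!$ and $q(\alpha)^r\le q(\alpha)\le\ell\alpha$. Equation (1) now gives $1\le c^r\ell^{r+1}/r!$, which is the lower bound.

For the upper bounds, use $\Psi_c(1)=g(c\ell)-cr$. Since $g(\lambda)>\lambda-r$, this is positive at $c=r/(\ell-r)$, and hence slightly below it. Since $g(\lambda)\ge e^{-\lambda}\lambda^{r+1}/(r+1)!$, it is also positive at $c=a\ell^{-1-1/r}$ for any fixed $a>0$ with $a^r>r(r+1)!$ and all large $\ell$.

Finally, let $\ell=r+1$ and $c>c^\star$. Put $\lambda=c\ell\alpha_c^{\,r}$ and $Q\sim\mathrm{Po}(\lambda)$. Then $c\rho(\alpha_c)=\lambda\alpha_c/(r+1)$, so (2) gives
$$r(r+1)\mathbb P(Q>r)<\lambda\mathbb P(Q\ge r)=\lambda\mathbb P(Q>r)+(r+1)\mathbb P(Q=r+1).$$
Thus $\lambda>r^2-1$. It follows that $c\ge c\rho(\alpha_c)>rp_r$ and $\beta(c)=\alpha_c^{\,r+1}\ge p_r^{\,r+1}$. □
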